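\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\stge}{\ge_{\mathrm{st}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Comparing sums of independent symmetric\\
random vectors without unimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a sum of independent symmetric random vectors, and let $T$
arise from $S$ by shortening the terms, independently and preserving
symmetry, to lengths at most $h$. We show that $T$ is more peaked than
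$S$ up to an additive margin which does not depend on the number of
terms. No unimodality is assumed and no factor is lost in the
probabilities. On the real line the optimal margin is $h$, and the
comparison extends to all Borel sets, giving a version of the
Kleitman--Kanter--Mattner inequality for unequal steps. For symmetric
convex sets in Euclidean $d$-space the margin $8h\sqrt d$ suffices,
which is optimal up to the factor $8$. This rests on a sharp
dimension-free inequality for even convex functions on a Hilbert space.
\end{abstract}

\noindent{\footnotesize
\emph{Mathematics Subject Classification:} 60E15, 60G50.\\
\emph{Keywords and phrases:} concentration function, contraction
principle, infimal convolution, Littlewood--Offord problem, peakedness.}

\section{Introduction}

Let $S=\sum_{i=1}^nX_i$ and $T=\sum_{i=1}^nY_i$ each be a sum of
independent symmetric real random variables, and suppose that
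$|X_i|\stge|Y_i|$ for every $i$, in the usual stochastic order.
Pruss (1997) showed that
\begin{equation}\label{pruss}
 \P(|S|>t)\ \ge\ \tfrac12\,\P(|T|>t)\qquad(t\ge0).
\end{equation}
The factor $\frac12$ cannot be improved, and because of it
\eqref{pruss} never shows that $\P(|S|\le t)$ is small.
Mattner (2006, Theorem 3.1) placed \eqref{pruss} next to two situations
in which the factor disappears. One is that of Birnbaum (1948), where all
terms are unimodal. In the other, the $Y_i$ take only the values
$-h,0,h$, the level $t$ is a positive multiple of $h$, and atoms at
$\pm t$ are counted with weight $\frac12$.

This suggests a question. Are unimodality and the three point structure
needed at all, if one allows an error of a single step in the level $t$?
We show that they are not. If $|Y_i|\le h$ for every $i$, then
\begin{equation}\label{shift}
 \P(|S|>t)\ \ge\ \P(|T|>t+h)\qquad(t\ge0),
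\end{equation}
however large the $X_i$ may be. More generally, every Borel set
$A\subset\R$ satisfies
\begin{equation}\label{sets}
 \P(S\in A)\ \le\ \P(-s<T\le s),
\end{equation}
where $2s$ is the Lebesgue measure of $A+[-h,h]$. The shift $h$ is the
smallest possible.

Our main result, Theorem \ref{main}, answers the same question for
vectors. Let the terms take values in a separable Hilbert space, let each
$Y_i$ be distributed as $X_i$ multiplied by a possibly random factor in
$[0,1]$, and let $\|Y_i\|\le h$. Then for every nonempty closed convex set
$K=-K$ and every vector $z$,
\begin{equation}\label{soft}
 \P(S+z\in K)\ \le\ \E\exp\Big(-\frac{\dist(T,K)^2}{2h^2}\Big),
\end{equation}
and in dimension $d<\infty$ also
\begin{equation}\label{hard}
 \P(S+z\in K)\ \le\ \P\big(\dist(T,K)\le 8h\sqrt d\,\big).
\end{equation}
The constant in \eqref{soft} and the order $\sqrt d$ in \eqref{hard} are
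optimal. For Rademacher sums with constant coefficients, the margin
$8h\sqrt d$ can be replaced by $4h$, in any dimension, as soon as the left
hand side is at least $1/e$. Thus, for contracted terms, the conclusions
of Anderson (1955), Sherman (1955) and Kanter (1977) for unimodal laws
hold for arbitrary symmetric laws, up to a margin independent of $n$.

Section \ref{real} adapts Kleitman's recursion to unequal steps and proves
\eqref{shift} and \eqref{sets}. Section \ref{vector} treats vectors. In
both sections the terms are removed one at a time, with a change of scale
before each removal, and this keeps the errors from adding up. Section
\ref{history} discusses related work and the origin of the tools.

\section{A Kleitman--Kanter inequality for unequal steps}\label{real}

Throughout, $h\in\,]0,\infty[$, $\N=\{1,2,\ldots\}$, and
$\eps_1,\eps_2,\ldots$ are independent uniform random signs. The random
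vectors $X_1,\ldots,X_n$ are independent and symmetric, with values in a
real separable Hilbert space $H$, and the same holds for $Y_1,\ldots,Y_n$.
Their sums are $S$ and $T$.

We call $Y_i$ a \emph{contraction} of $X_i$ if there are a copy $X_i'$ of
$X_i$ and a $[0,1]$-valued random variable $\lambda_i$, which may depend on
$X_i'$, such that $\lambda_iX_i'$ has the law of $Y_i$. For $H=\R$ this is
equivalent to $|X_i|\stge|Y_i|$, as one sees from the quantile coupling of
the absolute values, multiplied by an independent sign.

\begin{lemma}\label{reduction}
Let $f,g:H\to[0,\infty[$ be Borel functions. Suppose that
$\E f(S+z)\le\E g(T)$ for all $z\in H$ whenever
\begin{equation}\label{normal}
 S=\sum_{i=1}^n\frac{\eps_iy_i}{\lambda_i},\qquad
 T=\sum_{i=1}^n\eps_iy_i,\qquad
 1\ge\lambda_1\ge\cdots\ge\lambda_n>0,
\end{equation}
with $n\ge0$, constants $\lambda_i$, and constant vectors $y_i$ from a given
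Borel set. Then the same inequality holds whenever each $Y_i$ is a
contraction of $X_i$ and has its values in that set.
\end{lemma}

\begin{proof}
Take the pairs $(X_i',\lambda_i)$ independent of each other and of the
signs. By symmetry, $(\eps_iX_i')_{i\le n}$ has the law of $(X_i)_{i\le n}$,
and $(\eps_i\lambda_iX_i')_{i\le n}$ has the law of $(Y_i)_{i\le n}$.
Condition on the pairs. The terms with $\lambda_i=0$ do not occur in $T$,
and after conditioning on their signs they become part of $z$. Renumbering
the other terms gives \eqref{normal}.
\end{proof}

In the rest of this section $H=\R$. Fix $\delta\in[0,h]$. If $\delta=0$, a
\emph{cell} is an interval $[u,u+2t]$ with $t\ge0$. If $\delta>0$, a cell is
an interval $]u,u+2t]$ with $t\in\delta\N$. In both cases $u\in\R$ is
arbitrary, and the \emph{weight} of the cell is $t+h-\delta$, which is at
least $h$. A set is \emph{$s$-small} if finitely many cells of total weight
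at most $s$ cover it. In particular, the empty set is $0$-small. If $A$ is
$s$-small, then so is $\lambda A+z$ for $\lambda\in\,]0,1]$ and $z\in\R$.

\begin{lemma}\label{cut}
Let $b\in[0,h]$, with $b\in\delta\Z$ if $\delta>0$. Let $A$ be nonempty and
$s$-small. Then $s\ge h$, and there are an $(s+b)$-small set $B$ and an
$(s-b)$-small set $C$ with
\[
 \one_{A-b}+\one_{A+b}\ \le\ \one_B+\one_C .
\]
\end{lemma}

\begin{proof}
At least one cell is needed to cover $A$, so $s\ge h$. Two intersecting
cells of lengths $2t$ and $2t'$ lie in one cell of length $2t+2t'$, whose
weight is at most the sum of their weights since $\delta\le h$. Enlarging
$A$, we may therefore take it to be a disjoint union of cells of total
weight at most $s$.

Let $I$ be the leftmost of these cells, with endpoints $u\le v$, and put
$A':=A\setminus I\subset\,]v,\infty[$. Let $I^+$ be the cell with endpoints
$u-b$ and $v+b$, and let $I^-:=(I-b)\cap(I+b)$. Define
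\[
 B:=I^+\cup(A'+b),\qquad C:=I^-\cup(A'-b).
\]
Both unions are disjoint, and
$\one_{I-b}+\one_{I+b}\le\one_{I^+}+\one_{I^-}$. This gives the inequality.
The weight of $I^+$ exceeds that of $I$ by $b$. If $I^-\ne\emptyset$, it is
a cell whose weight is less than that of $I$ by $b$. If $I^-=\emptyset$,
then $C$ saves the whole weight of $I$, which is at least $h\ge b$.
\end{proof}

\begin{theorem}\label{line}
Let $H=\R$, and let $|X_i|\stge|Y_i|$ and $|Y_i|\le h$ for every $i$. Then
$\P(S\in A)\le\P(-s<T\le s)$ in each of the following cases.
\begin{enumerate}
\item[\rm(a)] $A$ is a Borel set and $2s$ is the Lebesgue measure of
$A+[-h,h]$.
\item[\rm(b)] The $Y_i$ are $\delta\Z$-valued for some $\delta\in\,]0,h]$,
$A=\bigcup_{j=1}^m\,]u_j,u_j+2t_j]$ with $u_j\in\R$ and $t_j\in\delta\N$,
and $s=\sum_{j=1}^m(t_j+h-\delta)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} With $\delta=t_1=\cdots=t_m=h$, part (b) gives
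$s=mh$. This is the bound of Mattner (2006, Theorem 2.4) for intervals on
the real line. That bound discards all terms with $|X_i|<h$. In part (a)
they can be kept, by choosing $|Y_i|=\min\{|X_i|,h\}$.

\begin{proof}
In case (a) put $\delta:=0$ and assume $s<\infty$. The components of
$A+[-h,h]$ are intervals of length at least $2h$, so there are finitely many.
If one of them has endpoints $\alpha<\beta$, the points of $A$ in it belong to
the cell $[\alpha+h,\beta-h]$, which has weight $(\beta-\alpha)/2$. Thus $A$
is $s$-small in both cases, and so are its translates.

By Lemma \ref{reduction} it suffices to prove the inequality for all
$s\ge0$, all $s$-small sets $A$, and sums of the form \eqref{normal}. Here we
may take $y_i\in[0,h]$, with $y_i\in\delta\Z$ if $\delta>0$. We use induction
on $n$. For empty $A$ there is nothing to show. Otherwise $s\ge h$, and for
$n=0$ the right hand side equals $1$.

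For $n\ge1$ put $b:=y_1$ and write
\[
 \lambda_1S=\eps_1b+S',\qquad T=\eps_1b+T'.
\]
The pair $S',T'$ is again of the form \eqref{normal}, with the $n-1$ factors
$\lambda_i/\lambda_1$, $i\ge2$. Apply Lemma \ref{cut} to the $s$-small set
$\lambda_1A$. By the induction hypothesis,
\begin{align*}
 2\,\P(S\in A)&=\P(S'\in\lambda_1A-b)+\P(S'\in\lambda_1A+b)\\
 &\le\P(S'\in B)+\P(S'\in C)\\
 &\le\P(-s-b<T'\le s+b)+\P(-s+b<T'\le s-b)\\
 &=\P(-s-b<T'\le s-b)+\P(-s+b<T'\le s+b)\\
 &=2\,\P(-s<T\le s),
\end{align*}
where the exchange of endpoints uses $s\ge b$.
\end{proof}

\begin{corollary}\label{tails}
Let $H=\R$ and $|X_i|\stge|Y_i|$ for every $i$. Then
\[
 \P(|S+z|>t)\ \ge\ \P\big(|T|>t+\max_i|Y_i|\big)\qquad(t\ge0,\ z\in\R).
\]
In particular, \eqref{shift} holds if $|Y_i|\le h$ for every $i$.
\end{corollary}

\begin{proof}
Conditioning on the pairs in the proof of Lemma \ref{reduction}, we may take
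$\max_i|Y_i|$ to be constant. If this constant is $0$, the right hand side
vanishes. Otherwise call it $h$, and apply Theorem \ref{line}(a) to
$A=[-t,t]-z$, for which $s=t+h$.
\end{proof}

\noindent\textbf{Example.} Put $W_m:=\eps_1+\cdots+\eps_m$, and let
$S=W_{m+1}$, $T=W_m$ and $h=1$. If $k\in\{0,\ldots,m-1\}$ and $m-k$ is odd,
then
\[
 \P(|S|\le k)=\P(-k-1<T\le k+1)>\P(|T|<k+1).
\]
So equality occurs in \eqref{sets}, and the shift in \eqref{shift} cannot be
lowered, even for large $n$ and $t$.

\section{Comparison theorems for random vectors}\label{vector}

For $\varphi:H\to[0,\infty]$ put
\[
 \varphi_h(x):=\inf_{u\in H}\Big\{\varphi(u)+\frac{\|x-u\|^2}{2h^2}\Big\}.
\]
This function is upper semicontinuous and hence Borel.

\begin{theorem}\label{main}
For every $i$, let $Y_i$ be a contraction of $X_i$ with $\|Y_i\|\le h$. Let
$z\in H$, and let $K=-K$ be a nonempty closed convex subset of $H$.
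\begin{enumerate}
\item[\rm(a)] For every even convex Borel function $\varphi:H\to[0,\infty]$,
\[
 \E\,e^{-\varphi(S+z)}\ \le\ \E\,e^{-\varphi_h(T)}.
\]
In particular, \eqref{soft} holds.
\item[\rm(b)] If $\dim H=d\in\N$, then
$\P(S+z\in K)\le\P\big(\dist(T,K)\le8h\sqrt d\,\big)$.
\item[\rm(c)] Let $X_i=\eps_ix_i$ and $Y_i=\eps_i\lambda_ix_i$ with constants
$x_i\in H$ and $\lambda_i\in[0,1]$, and let $p:=\P(S+z\in K)>0$. Then
\[
 \P\Big(\dist(T,K)\le4h\sqrt{\max\{1,\log(1/p)\}}\,\Big)\ \ge\ p .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{norms}
Let $N$ be any norm on $\R^d$. If each $Y_i$ is a contraction of $X_i$ with
$N(Y_i)\le h$, then
\[
 \P\big(N(S+z)>t\big)\ \ge\ \P\big(N(T)>t+8dh\big)\qquad(t\ge0,\ z\in\R^d).
\]
\end{corollary}

\noindent\textbf{Example.} Let $e_1,\ldots,e_d$ be the standard basis of
$\R^d$, let $h=1$, and let
\[
 S=\sum_{j=1}^d(\eps_{2j-1}+\eps_{2j})e_j,\qquad T=\sum_{j=1}^d\eps_{2j}e_j .
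\]
For $u\in[0,\sqrt d\,]$ let $K$ be the $\ell^1$-ball of radius $d-u\sqrt d$
around $0$. Then
\[
 \dist(T,K)=u,\qquad\P(S\in K)=\P(W_d\ge u\sqrt d\,),
\]
so \eqref{soft} becomes Hoeffding's bound
$\P(W_d\ge u\sqrt d\,)\le e^{-u^2/2}$. Letting first $d$ and then $u$ tend to
infinity, we see from the central limit theorem that $2h^2$ cannot be replaced
by a smaller multiple of $h^2$ in part (a). For $u=\sqrt d$ we have $K=\{0\}$
and $p=2^{-d}$, while $T$ has Euclidean norm $\sqrt d$ and $\ell^1$-norm $d$.
Hence the margins in (b), (c) and Corollary \ref{norms} are optimal up to
absolute factors.

\begin{proof}[Proof of Theorem \ref{main}]
We use Lemmas \ref{sandwich} and \ref{unsmooth} below. By scaling let $h=1$.
In (a) and (b), Lemma \ref{reduction} allows us to assume \eqref{normal} with
$\|y_i\|\le1$.

(a) Apply Lemma \ref{sandwich} to $f(x,t):=\varphi(x)$. To get \eqref{soft},
take $\varphi=0$ on $K$ and $\varphi=\infty$ elsewhere.

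(b) Let $f(x,t):=0$ if $\dist(x,K)\le t$, and $f(x,t):=\infty$ otherwise. This
function is convex, and even in $x$. With $M$ as in \eqref{operators} we have
$Mf(x,t)=\frac12(\dist(x,K)-t)_+^2$. Put $G(t):=\P(\dist(T,K)\le t)$, and let
$R$ be a random variable with
\begin{equation}\label{rayleigh}
 \P(R>u)=e^{-u^2/2}\qquad(u\ge0).
\end{equation}
Then $\E e^{-Mf(T,t)}=\E G(t+R)$. So Lemma \ref{sandwich} provides a
log-concave function $\Lambda\le1$ such that, for all $w\in H$ and $t\ge0$,
\begin{gather}
 \P(S+w\in K)\le\Lambda(0),\label{first}\\
 \P\big(\dist(T+w,K)\le t\big)\le\Lambda(t)\le\E G(t+R).\label{second}
\end{gather}
Taking $w=0$ gives $G\le\Lambda$. Taking for $-w$ a value of $T$ gives
$\Lambda\ge2^{-n}>0$. Up to here the dimension was arbitrary.

Let $u\ge0$ and $v>0$. If $\dist(T,K)\le u$, the set of all $w$ with
$\|w\|\le u+v$ and $\dist(T+w,K)\le v$ contains a ball of radius $v$.
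Integrating the first inequality in \eqref{second}, with $t=v$, over
$\|w\|\le u+v$ therefore gives
\[
 G(u)\le(1+u/v)^d\Lambda(v).
\]
Choose $v:=2\sqrt d$ and $r:=2v$. Since $R\sqrt d/6\le d/36+R^2/4$ and
$\E e^{R^2/4}=2$, the second inequality in \eqref{second} yields
\[
 \frac{\Lambda(r)}{\Lambda(v)}\le\E\Big(3+\frac Rv\Big)^d
 \le3^d\,\E e^{R\sqrt d/6}\le2\cdot3^de^{d/36}\le e^{2d}=e^{r(r-v)/4}.
\]
By Lemma \ref{unsmooth}, $G(8\sqrt d)\ge\Lambda(0)$. Now use \eqref{first}.

(c) Construct $\Lambda$ as in (b) from the terms with $\lambda_i>0$, suitably
numbered. Conditioning on the other terms and using \eqref{first}, we get
$p\le\Lambda(0)$. For $r:=2\sqrt{\max\{1,\log(1/p)\}}$ it follows that
$\Lambda(r)\le1\le\Lambda(0)e^{r^2/4}$. Lemma \ref{unsmooth} with $v=0$ gives
$G(2r)\ge\Lambda(0)\ge p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{norms}]
By the theorem of John (1948) there is a Euclidean norm on $\R^d$ with
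$\|x\|\le N(x)\le\sqrt d\,\|x\|$ for all $x$. Apply Theorem \ref{main}(b) with
this norm and $K=\{N\le t\}$.
\end{proof}

It remains to supply the lemmas. For $f:H\times[0,\infty[\,\to[0,\infty]$ and
$y\in H$ define
\begin{equation}\label{operators}
\begin{aligned}
 Mf(x,t)&:=\inf_{u\in H}\big\{f(u,t)+\tfrac12\|x-u\|^2\big\},\\
 L_yf(x,t)&:=-\log\big(\tfrac12e^{-f(x+y,t)}+\tfrac12e^{-f(x-y,t)}\big),\\
 \conv f(x,t)&:=\inf\E f(\xi,\tau).
\end{aligned}
\end{equation}
The last infimum is over all random pairs $(\xi,\tau)$ with finitely many
values in $H\times[0,\infty[$ and with mean $(x,t)$. The function $\conv f$ is
convex, and $\conv f\le f$ and $Mf\le f$. All three operations preserve
nonnegativity, evenness in $x$, and the pointwise order.

In general $L_y$ destroys convexity. The next lemma shows that convexity can be
restored after every step, with one application of $M$ paying for all steps.

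\begin{lemma}\label{commute}
If $f:H\times[0,\infty[\,\to[0,\infty]$ is convex and $\|y\|\le1$, then
\[
 L_yMf\ \le\ M\conv L_yf .
\]
\end{lemma}

\begin{proof}
Let $w\in H$, and let $(\xi,\tau)$ be finitely valued with mean $(x,t)$ and
with $V:=\E L_yf(\xi,\tau)<\infty$. We must show that
\begin{equation}\label{goal}
 L_yMf(w,t)\le V+\tfrac12\|w-x\|^2 .
\end{equation}
Put $\eta(p):=p\log(2p)+(1-p)\log(2-2p)$, with the conventions $0\log0=0$ and
$0\cdot\infty=0$. For $\alpha,\beta\in[0,\infty]$ we have the elementary formula
\begin{equation}\label{gibbs}
 -\log\big(\tfrac12e^{-\alpha}+\tfrac12e^{-\beta}\big)
 =\min_{p\in[0,1]}\{p\alpha+(1-p)\beta+\eta(p)\}.
\end{equation}
Let $\pi=\pi(\xi,\tau)$ be the minimizer for $\alpha=f(\xi+y,\tau)$ and
$\beta=f(\xi-y,\tau)$. Put $p:=\E\pi$ and $q:=1-p$. Take $U$ uniform on $]0,1[$
and independent of $(\xi,\tau)$, and define signs $\sigma$ and $\rho$ by
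\[
 \sigma=1\iff U\le\pi,\qquad\qquad\rho=1\iff U\le p .
\]
Then
\begin{equation}\label{value}
 V=\E f(\xi+\sigma y,\tau)+\E\eta(\pi).
\end{equation}

The random variable $D:=\rho-\E(\sigma\mid\rho)$ has mean zero. We claim that
\begin{equation}\label{pinsker}
 \tfrac12\E D^2\le\E\eta(\pi)-\eta(p).
\end{equation}
If $pq=0$, both sides vanish. Otherwise let
$\Delta:=\E(\pi-p)_+=\E(p-\pi)_+$. Then $D=2\Delta/p$ on $\{\rho=1\}$ and
$D=-2\Delta/q$ on $\{\rho=-1\}$. Pinsker's inequality states that
$\E(g\log g)\ge\frac12(\E|g-1|)^2$ for every $g\ge0$ with $\E g=1$. It gives
\begin{align*}
 \E\eta(\pi)-\eta(p)
 &=p\,\E\Big(\frac\pi p\log\frac\pi p\Big)
  +q\,\E\Big(\frac{1-\pi}q\log\frac{1-\pi}q\Big)\\
 &\ge\frac{2\Delta^2}p+\frac{2\Delta^2}q\ =\ \tfrac12\E D^2,
\end{align*}
which is \eqref{pinsker}.

As $\rho$ is independent of $(\xi,\tau)$, the conditional mean of
$(\xi+\sigma y,\tau)$ given $\rho$ is $(x+(\rho-D)y,\,t)$. By the definition of
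$M$ and the convexity of $f$,
\begin{align*}
 Mf(w+\rho y,t)&\le f\big(x+(\rho-D)y,\,t\big)+\tfrac12\|w-x+Dy\|^2\\
 &\le\E\big(f(\xi+\sigma y,\tau)\mid\rho\big)+\tfrac12\|w-x+Dy\|^2 .
\end{align*}
Take expectations, and use \eqref{gibbs}, $\E D=0$ and $\|y\|\le1$. This yields
\begin{align*}
 L_yMf(w,t)&\le\E\,Mf(w+\rho y,t)+\eta(p)\\
 &\le\E f(\xi+\sigma y,\tau)+\tfrac12\|w-x\|^2+\tfrac12\E D^2+\eta(p).
\end{align*}
Now \eqref{goal} follows from \eqref{value} and \eqref{pinsker}.
\end{proof}

\begin{lemma}\label{sandwich}
Let $S,T$ be as in \eqref{normal} with $\|y_i\|\le1$. Let
$f:H\times[0,\infty[\,\to[0,\infty]$ be convex, and even in its first argument.
Then there is a log-concave function $\Lambda:[0,\infty[\,\to[0,1]$ such that
\[
 \max\big\{\E e^{-f(S+z,t)},\,\E e^{-f(T+z,t)}\big\}
 \ \le\ \Lambda(t)\ \le\ \E e^{-Mf(T,t)}
\]
for all $z\in H$ and $t\ge0$.
\end{lemma}

\begin{proof}
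Put $f_0:=f$ and $f_k:=\conv L_{y_k}f_{k-1}$ for $k=1,\ldots,n$. Each $f_k$ is
nonnegative, convex, and even in $x$. Hence $\Lambda(t):=e^{-f_n(0,t)}$ is
log-concave and at most $1$, and
\begin{equation}\label{rays}
 f_k(\lambda x,t)\le f_k(x,t)\qquad(\lambda\in[0,1]).
\end{equation}
Repeated use of Lemma \ref{commute} gives
\[
 f_n\ \ge\ Mf_n\ \ge\ L_{y_n}Mf_{n-1}\ \ge\ \cdots\ \ge\
 L_{y_n}\cdots L_{y_1}Mf .
\]
At $(0,t)$ the last function equals $-\log\E e^{-Mf(T,t)}$. This proves the
upper bound for $\Lambda$.

For the lower bound put $\lambda_0:=1$ and
$Z_k:=z+\sum_{i>k}\eps_iy_i/\lambda_i$. Then
$\lambda_kZ_{k-1}=\lambda_kZ_k+\eps_ky_k$, and $\eps_k$ is independent of $Z_k$.
From $\lambda_k\le\lambda_{k-1}$ and \eqref{rays} we obtain
\begin{align*}
 \E e^{-f_{k-1}(\lambda_{k-1}Z_{k-1},\,t)}
 &\le\E e^{-f_{k-1}(\lambda_kZ_k+\eps_ky_k,\,t)}\\
 &=\E e^{-L_{y_k}f_{k-1}(\lambda_kZ_k,\,t)}
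 \ \le\ \E e^{-f_k(\lambda_kZ_k,\,t)} .
\end{align*}
Combining these $n$ inequalities and using \eqref{rays} once more,
\[
 \E e^{-f(S+z,t)}\le e^{-f_n(\lambda_nz,t)}\le\Lambda(t).
\]
The factors $\lambda_i$ do not enter the definition of $\Lambda$. Taking them
all equal to $1$ gives the same bound for $T+z$.
\end{proof}

\begin{lemma}\label{unsmooth}
Let $R$ satisfy \eqref{rayleigh}. Let $G:[0,\infty[\,\to[0,1]$ be nondecreasing
and $\Lambda:[0,\infty[\,\to\,]0,1]$ log-concave, with
\[
 G(t)\le\Lambda(t)\le\E G(t+R)\qquad(t\ge0).
\]
If $r\ge2$ and $\Lambda(r)\le\Lambda(v)e^{r(r-v)/4}$ for some $v\in[0,r[$, then
$G(2r)\ge\Lambda(0)$.
\end{lemma}

\begin{proof}
Let $a$ be the right derivative of $\log\Lambda$ at $r$. By concavity,
$a\le r/4$ and
\begin{equation}\label{tangent}
 \Lambda(r+u)\le\Lambda(r)e^{au}\qquad(u\ge-r).
\end{equation}
Since $G$ does not vanish identically, $\Lambda(t)$ does not tend to $0$ as
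$t\to\infty$. Hence $a\ge0$.

The function
\[
 \gamma(c):=e^{-cr}\,\P(R\le r)+\E\big(e^{cR}\one_{\{R>r\}}\big)
\]
is convex with $\gamma(0)=1$. Since $u\le\frac43(u-\frac r4)$ for $u\ge r$,
\[
 \gamma(r/4)\le e^{-r^2/4}
 +\frac43\int_r^\infty\Big(u-\frac r4\Big)e^{ru/4-u^2/2}\,du
 =\frac73\,e^{-r^2/4}<1 .
\]
Therefore $\gamma(a)\le1$. Split $\E G(r+R)$ according to whether $R\le r$.
Using $G\le\Lambda$ and \eqref{tangent} on $\{R>r\}$, we find
\begin{align*}
 \Lambda(r)&\le G(2r)\,\P(R\le r)
   +\Lambda(r)\,\E\big(e^{aR}\one_{\{R>r\}}\big)\\
 &\le G(2r)\,\P(R\le r)+\Lambda(r)\big(1-e^{-ar}\,\P(R\le r)\big).
\end{align*}
So $G(2r)\ge e^{-ar}\Lambda(r)$, and this is at least $\Lambda(0)$ by
\eqref{tangent}.
\end{proof}

\section{Historical notes}\label{history}

Theorem \ref{line}(b) with $\delta=h$ belongs to the line of work of
Erd\H{o}s (1945), Kleitman (1970), Kanter (1976) and Mattner (2006). The last
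three authors also treat vectors, with sets of diameter below $2h$. The
transfer of a leftmost piece in Lemma \ref{cut} is Kleitman's idea.
Dzindzalieta, Ju\v{s}kevi\v{c}ius \& \v{S}ileikis (2012) found the optimal
upper tail bounds for $T$ in terms of simple random walks, which corresponds to
$|X_i|=h$ for all $i$. Keller \& Klein (2022, Lemma 3.6) compare the
probabilities of two intervals under one Rademacher sum, allowing twice the
largest coefficient in length. This is essentially Theorem \ref{line}(a) for an
interval $A$ and a Rademacher sum $S=T$.

The ordering of the $\lambda_i$ in \eqref{normal} is taken from the usual proof
of Kahane's contraction principle, which gives \eqref{pruss} for contractions
in any Banach space; see Ledoux \& Talagrand (1991, Theorem 4.4). On the line,
that proof combined with the reflection principle offers a second route to
\eqref{shift}, but we have not found \eqref{shift} in the literature.

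Anderson (1955) proved \eqref{hard} without a margin for $S=T$ having an even
density with convex level sets. Sherman (1955) and Kanter (1977) extended
Birnbaum's theorem to vectors under unimodality assumptions. Without such
assumptions, the closest result known to us besides the contraction principle
is that of Bednorz \& Tkocz (2020). They obtain
\[
 \alpha\,\P\big(\|T\|>(1+\alpha)t\big)\le16\,\P(\|S\|>t)
 \qquad(0<\alpha\le1,\ t>0)
\]
in separable Banach spaces, assuming only that $\P(X_i\in K)\le\P(Y_i\in K)$
for all closed convex symmetric $K$. Like \eqref{pruss}, this loses a factor in
the probabilities. On the other hand it needs no boundedness, and its
hypothesis is implied by ours. We do not know whether Theorem \ref{main}(a) and
(b) remain true for $\|Y_i\|\le h$ under their hypothesis.

The coupling and the use of Pinsker's inequality in Lemma \ref{commute} are
modelled on Marton (1996). Quadratic infimal convolutions of convex functions
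appear in the deviation inequalities of Maurey (1991). There distances are
measured in the space of coefficients, so that for our sums the role of $h$
would be played by the norm of the operator $(a_i)\mapsto\sum a_iy_i$, which
can be as large as $h\sqrt n$. The averaging of minimizers in \eqref{gibbs} is
a discrete analogue of the averaging of drifts in Borell's (2000) proof of the
Pr\'ekopa--Leindler inequality.

\section*{References}
{\footnotesize
\begin{description}
\item[\sc Anderson, T.W. (1955).] The integral of a symmetric unimodal function
over a symmetric convex set and some probability inequalities.
{\it Proc.\ Amer.\ Math.\ Soc.} {\bf 6}, 170--176.

\item[\sc Bednorz, W. \& Tkocz, T. (2020).] Stochastic dominance and weak
concentration for sums of independent symmetric random vectors.
{\it Int.\ Math.\ Res.\ Not.} {\bf 2020}, no.~23, 8997--9010.

\item[\sc Birnbaum, Z.W. (1948).] On random variables with comparable
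peakedness. {\it Ann.\ Math.\ Statist.} {\bf 19}, 76--81.

\item[\sc Borell, C. (2000).] Diffusion equations and geometric inequalities.
{\it Potential Anal.} {\bf 12}, 49--71.

\item[\sc Dzindzalieta, D., Ju\v{s}kevi\v{c}ius, T. \& \v{S}ileikis, M. (2012).]
Optimal probability inequalities for random walks related to problems in
extremal combinatorics. {\it SIAM J.\ Discrete Math.} {\bf 26}, 828--837.

\item[\sc Erd\H{o}s, P. (1945).] On a lemma of Littlewood and Offord.
{\it Bull.\ Amer.\ Math.\ Soc.} {\bf 51}, 898--902.

\item[\sc John, F. (1948).] Extremum problems with inequalities as subsidiary
conditions. In {\it Studies and Essays Presented to R.~Courant}, 187--204.
Interscience, New York.

\item[\sc Kanter, M. (1976).] Probability inequalities for convex sets and
multidimensional concentration functions. {\it J.\ Multivariate Anal.}
{\bf 6}, 222--236.

\item[\sc Kanter, M. (1977).] Unimodality and dominance for symmetric random
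vectors. {\it Trans.\ Amer.\ Math.\ Soc.} {\bf 229}, 65--85.

\item[\sc Keller, N. \& Klein, O. (2022).] Proof of Tomaszewski's conjecture on
randomly signed sums. {\it Adv.\ Math.} {\bf 407}. Numbering as in
arXiv:2006.16834.

\item[\sc Kleitman, D. (1970).] On a lemma of Littlewood and Offord on the
distributions of linear combinations of vectors. {\it Adv.\ Math.} {\bf 5},
155--157.

\item[\sc Ledoux, M. \& Talagrand, M. (1991).] {\it Probability in Banach
Spaces.} Springer, Berlin.

\item[\sc Marton, K. (1996).] A measure concentration inequality for
contracting Markov chains. {\it Geom.\ Funct.\ Anal.} {\bf 6}, 556--571.

\item[\sc Mattner, L. (2006).] Lower bounds for tails of sums of independent
symmetric random variables. arXiv:math/0609200.

\item[\sc Maurey, B. (1991).] Some deviation inequalities.
{\it Geom.\ Funct.\ Anal.} {\bf 1}, 188--197.

\item[\sc Pruss, A.R. (1997).] Comparisons between tail probabilities of sums
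of independent symmetric random variables.
{\it Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} {\bf 33}, 651--671.

\item[\sc Sherman, S. (1955).] A theorem on convex sets with applications.
{\it Ann.\ Math.\ Statist.} {\bf 26}, 763--767.
\end{description}}
\end{document}
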